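# Remarks on linear growth and the Polyak-Łojasiewicz inequality for the continuous-time LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a result stated by de Oliveira, Cui, and Sontag: the cost of the continuous-time linear quadratic regulator (LQR) never satisfies a global Polyak-Łojasiewicz inequality (PŁI), nor any class-$\mathcal K_\infty$ lower bound on its gradient. The proof does not compute the gradient. We first observe that a proper function growing at most linearly along one ray has bounded gradient along a sequence of diverging cost. We then read off from the Riccati equation that the multiples of the optimal gain form such a ray. The argument covers every stabilizable system with a nonzero input matrix, and it gives an explicit constant that is exact in the scalar case. We close by showing that the high gain lemma behind the original argument fails for the double integrator, and that its conclusion does hold along our ray.

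## I. Introduction

Policy optimization designs a feedback law by following the negative gradient of a cost. Its convergence is usually studied through the Polyak-Łojasiewicz inequality, which bounds the gradient from below in terms of the excess cost. The global form of the inequality (*g*PŁI) yields one exponential rate for all initializations [2].

For the continuous-time LQR, the inequality holds on each sublevel set [3], [4], and the gradient has a global lower bound of class $\mathcal K$ [5]. Examples in which the *g*PŁI fails appear in [3], [6], [7], [8]. The main result of de Oliveira, Cui, and Sontag [1, Corollary 1 and the sentence before it] is that it fails for *every* controllable system, as does every class-$\mathcal K_\infty$ lower bound.

Theirs is the only argument we know for the general statement. It constructs a curve of large gains by pole placement, splits two Lyapunov equations into blocks, vectorizes them, and follows each block to its limit in order to bound the gradient along the curve.

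Here we estimate only the cost, and let a minimization find the points where the gradient is bounded. Both ingredients are classical.

- The minimization is the finite-dimensional form of Ekeland's variational principle [9]. It is a standard way to turn gradient bounds into growth bounds [10]. Close relatives are the fact that the PŁI implies quadratic growth [2], and the extension of that fact to comparison functions in [8, Lemma 3.5].
- The cost estimate uses the identity behind the infinite gain margin of the LQR [11], [12].

Our contribution is to combine them, which removes the asymptotic analysis of the gradient altogether.

Section II states the general principle. Section III-A applies it to the LQR, and Section III-B checks the constant in the scalar case. Section III-C, which is not needed for the main theorem, revisits the high gain curves of [1]. The proofs are collected in the appendix, and none uses a result of [1].

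## II. Theoretical Setup

Throughout, $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. A function $\alpha:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero. The unbounded ones form the class $\mathcal K_\infty$.

### A. Lower bounds on the gradient

Let $\mathcal X$ be an open subset of a Euclidean space, and let $f:\mathcal X\to\mathbb R_+$ be differentiable, with infimum $\underline f$. We call $f$ *proper* if its sublevel sets are compact.

**Definition 1.** The function $f$ satisfies a lower bound with comparison function $\alpha:\mathbb R_+\to\mathbb R_+$ if
$$\|\nabla f(x)\|\ge \alpha\big(f(x)-\underline f\big)\qquad\text{for all }x\in\mathcal X. \tag{1}$$
The *g*PŁI is the case $\alpha(r)=\sqrt{\mu r}$ with $\mu>0$.

### B. Linear growth as an obstruction

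The values of $f$ along a single sequence are enough to limit the size of $\alpha$.

**Lemma 1.** *Let $f$ be proper and let $c>0$. Suppose that $z_i\in\mathcal X$ satisfy*
$$\|z_i\|\to\infty,\qquad \limsup_{i\to\infty}\frac{f(z_i)}{\|z_i\|}<c .$$
*Then there are $x_i\in\mathcal X$ with $f(x_i)\to\infty$ and $\|\nabla f(x_i)\|\le c$.*

## III. Applications to LQR policy optimization

Consider $\dot x=Ax+Bu$, with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and weights $Q\succ0$, $R\succ0$. We assume that **$(A,B)$ is stabilizable and $B\neq0$**, which is true of every controllable pair. On the open set $\mathcal G=\{K: A-BK\text{ is Hurwitz}\}$, the cost is $J(K)=\operatorname{tr}P_K$, where
$$(A-BK)^\top P_K+P_K(A-BK)+Q+K^\top RK=0. \tag{2}$$

We use two textbook results [13].

*Lyapunov's theorem.* If $F$ is Hurwitz, then $F^\top X+XF+W=0$ has the unique solution
$$X=\int_0^\infty e^{F^\top t}We^{Ft}\,dt. \tag{3}$$
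Conversely, if the equation holds with $X\succeq0$ and $W\succ0$, then $F$ is Hurwitz. In particular $P_K\succ0$, and by Cramer's rule $J$ is a smooth rational function on $\mathcal G$.

*The solution of the LQR problem.* There is a unique $P\succ0$ with
$$A^\top P+PA-PBR^{-1}B^\top P+Q=0. \tag{4}$$
The gain $K^*=R^{-1}B^\top P$ minimizes $J$ over $\mathcal G$, and the minimum is $J^*=\operatorname{tr}P$.

Notice that $K^*\neq0$, because $B\ne0$ and $P$ is invertible.

### A. The LQR cost admits no class-$\mathcal K_\infty$ lower bound

We check the two hypotheses of Lemma 1. The first is well known [3], [4], and we prove it only for completeness.

**Lemma 2.** *The cost $J$ is proper on $\mathcal G$.*

The second says that multiplying the optimal gain by a large $\rho$ multiplies the cost by at most about $\rho/2$.

**Lemma 3.** *For every $\rho\ge1$, we have $\rho K^*\in\mathcal G$ and*
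$$J(\rho K^*)\le\frac{\rho^2}{2\rho-1}\,J^*.$$

The main result follows.

**Theorem 1.** *Let $c^*=J^*/(2\|K^*\|)$. For every $c>c^*$ there are $K_i\in\mathcal G$ with*
$$J(K_i)\to\infty\qquad\text{and}\qquad\|\nabla J(K_i)\|\le c .$$
*Hence every comparison function $\alpha$ for $J$ has $\liminf_{r\to\infty}\alpha(r)\le c^*$. In particular, $J$ satisfies no class-$\mathcal K_\infty$ lower bound, and there is no $\mu>0$ such that*
$$\|\nabla J(K)\|\ge\sqrt{\mu\,(J(K)-J^*)}\qquad\text{for all }K\in\mathcal G .$$

The hypothesis $B\neq0$ cannot be dropped. If $B=0$ and $A$ is Hurwitz, then $J$ is a strongly convex quadratic function of $K$, and so it satisfies a *g*PŁI.

### B. The constant in the scalar case

Let $A=a$, $B=1$, $Q=q$, and $R=r$. Then $K^*=J^*/r$, so $c^*=r/2$. For $k>a$,
$$J(k)=\frac{q+rk^2}{2(k-a)},\qquad J'(k)=\frac r2-\frac{q+ra^2}{2(k-a)^2}.$$
The cost diverges only as $k\to a$, where $|J'|\to\infty$, and as $k\to\infty$, where $J'\to r/2$. Thus no constant smaller than $c^*$ would work in Theorem 1 for these systems.

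### C. Comments on high gain curves

In [1, Definition 7], a map $\widetilde K:\mathbb R_+\to\mathcal G$ is a *high gain curve* if $J(K^*+\widetilde K(\rho))\to\infty$ and the eigenvalues of $A-B(K^*+\widetilde K(\rho))$ have real parts below a fixed negative number. Lemma 8 of [1] asserts that $\nabla J(K^*+\widetilde K(\rho))$ has a finite limit along every such curve for which $B\widetilde K(\rho)$ is eventually diagonalizable. We do not reprove that intermediate assertion, because it is false in this generality.

**Proposition 1.** *Let*
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=1,$$
*and let $\widetilde K(\rho)=[\,s^2\ \ 2s\,]$ with $s=1+\rho$. This is a high gain curve, and $B\widetilde K(\rho)$ is diagonalizable. Yet along $K=K^*+\widetilde K(\rho)$, both $\|\nabla J(K)\|$ and $\|\nabla J(K)\|^2/(J(K)-J^*)$ tend to infinity.*

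Up to a shift of the parameter, this is the pole placement curve built in [1, Lemma 7], so that curve does not in general refute the *g*PŁI. The example also contradicts [1, Lemma 10], which asserts that a uniform stability margin bounds the gradient. Theorem 1 shows that the main conclusion of [1] is nevertheless correct.

The argument of [1] requires only one high gain curve with a convergent gradient. The ray of Lemma 3 provides one.

**Proposition 2.** *Under the standing assumptions, $\widetilde K(\rho)=(1+\rho)K^*$ is a high gain curve, $B\widetilde K(\rho)$ is diagonalizable, and $\nabla J(\rho K^*)$ has a finite limit as $\rho\to\infty$.*

## IV. Conclusions and future works

The continuous-time LQR cost fails the *g*PŁI because it grows at most linearly along the multiples of the optimal gain, while a class-$\mathcal K_\infty$ lower bound would force superlinear growth. The same reasoning shows that every class-$\mathcal K$ comparison function for $J$, including that of [5], is bounded by $J^*/(2\|K^*\|)$. We leave open the exact value of the best such bound for systems of higher dimension.

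## Appendix

### A. Proofs of Results from Section II

*Proof of Lemma 1.* Let $x_i$ minimize $f(x)+c\|x-z_i\|$ over $\mathcal X$. A minimizer exists because this continuous function exceeds its value at $z_i$ outside the compact set $\{f\le f(z_i)\}$.

Minimality and the triangle inequality give $f(x)-f(x_i)\ge-c\|x-x_i\|$ for all $x\in\mathcal X$. Taking $x=x_i-t\nabla f(x_i)$ and letting $t\downarrow0$ yields $\|\nabla f(x_i)\|\le c$.

Comparing with $x=z_i$ and using $f\ge0$ gives $c\|x_i-z_i\|\le f(z_i)$. Therefore
$$\|x_i\|\ge\|z_i\|-f(z_i)/c\to\infty .$$
Since the sublevel sets are bounded, $f(x_i)\to\infty$. ∎

### B. Proofs of Results from Section III-A

*Proof of Lemma 2.* Taking the trace of (2) and using $\|P_K\|\le\operatorname{tr}P_K=J(K)$ gives
$$\lambda_{\min}(R)\,\|K\|^2\le 2J(K)\,\big(\|A\|+\|B\|\|K\|\big),$$
so each sublevel set is bounded. To see that it is closed, let $K_i\to K$ with $J(K_i)\le\ell$. A subsequence of the $P_{K_i}$ converges to a positive semidefinite solution of (2) with trace at most $\ell$. By Lyapunov's theorem, $K\in\mathcal G$ and $J(K)\le\ell$. ∎

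*Proof of Lemma 3.* Put $F_\rho=A-\rho BK^*$ and $M=K^{*\top}RK^*=PBK^*$. By (4),
$$F_\rho^\top P+PF_\rho+Q+(2\rho-1)M=0, \tag{5}$$
so $F_\rho$ is Hurwitz. The matrix $P_{\rho K^*}$ solves the same Lyapunov equation with constant term $Q+\rho^2M$. Since $\gamma=\rho^2/(2\rho-1)\ge1$, we have
$$Q+\rho^2M\preceq\gamma\,\big(Q+(2\rho-1)M\big).$$
Hence $P_{\rho K^*}\preceq\gamma P$ by (3), and taking traces gives the claim. ∎

*Proof of Theorem 1.* By Lemma 3, the gains $z_i=iK^*$ lie in $\mathcal G$ and satisfy $\limsup J(z_i)/\|z_i\|\le c^*<c$. Lemmas 1 and 2 then provide the $K_i$. If (1) holds for $J$, then $\alpha(J(K_i)-J^*)\le c$ for all $i$, so $\liminf_{r\to\infty}\alpha(r)\le c$. Letting $c\downarrow c^*$ gives the stated bound. It excludes every $\alpha$ that tends to infinity, including $\sqrt{\mu r}$. ∎

### C. Proofs of Results from Section III-C

Both proofs use the following consequence of (3):
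$$J(K)=\operatorname{tr}\big((Q+K^\top RK)Y\big),\quad\text{where}\quad (A-BK)Y+Y(A-BK)^\top+I=0. \tag{6}$$

*Proof of Proposition 1.* Here $\mathcal G=\{[\,k_1\ \ k_2\,]:k_1,k_2>0\}$. Equation (4) is solved by $P=\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix}$, so $K^*=[\,1\ \ \sqrt3\,]$. Solving (6) gives
$$Y_{11}=\frac{1+k_1+k_2^2}{2k_1k_2},\qquad Y_{12}=-\frac12,\qquad Y_{22}=\frac{1+k_1}{2k_2},$$
and therefore
$$J=\frac{1+k_1}{2k_1}\left(k_2+\frac{1+k_1+k_1^2}{k_2}\right),\qquad \frac{\partial J}{\partial k_2}=\frac{1+k_1}{2k_1}\left(1-\frac{1+k_1+k_1^2}{k_2^2}\right).$$
Along $K^*+\widetilde K(\rho)$ we have $k_1=s^2+1$ and $k_2=2s+\sqrt3$, with $s\ge1$. Thus $J\sim s^3/4$ and $\partial J/\partial k_2\sim-s^2/8$, which proves both divergences.

It remains to check the stability margin. The closed-loop polynomial $\lambda^2+k_2\lambda+k_1$ has discriminant $4\sqrt3\,s-1>0$, so its roots are real and negative. Their moduli have product $k_1$ and sum $k_2$, so each exceeds $k_1/k_2>2s/(4s)=1/2$. Finally, $\widetilde K(\rho)\in\mathcal G$, and $B\widetilde K(\rho)$ has the distinct eigenvalues $0$ and $2s$. ∎

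*Proof of Proposition 2.* Choose $\delta>0$ with $Q\succeq2\delta P$. By (5), $F_\rho^\top P+PF_\rho\preceq-2\delta P$, so for some constant $C$,
$$\|e^{F_\rho t}\|\le Ce^{-\delta t}\qquad\text{for all }\rho\ge1,\ t\ge0. \tag{7}$$
Together with Lemma 2, this shows that $\widetilde K$ is a high gain curve.

The matrix $BK^*=P^{-1}M$ is similar to $P^{-1/2}MP^{-1/2}\succeq0$. Hence $V^{-1}BK^*V=\operatorname{diag}(\nu_1,\dots,\nu_n)$ for some real $V$, with all $\nu_i\ge0$. Let $S=\{i:\nu_i>0\}$. If $BK^*v=0$, then $Mv=0$ and so $K^*v=0$. Thus the columns of $K^*V$ with index outside $S$ vanish.

Fix a direction $E\in\mathbb R^{m\times n}$. Let $Y$ be as in (6) at $K=\rho K^*$, and let $Z$ be its derivative in the direction $E$. Differentiating (6) gives
$$\langle\nabla J(\rho K^*),E\rangle=2\rho\operatorname{tr}(E^\top RK^*Y)+\operatorname{tr}(QZ)+\rho^2\operatorname{tr}(RK^*ZK^{*\top}). \tag{8}$$
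Both $Y$ and $Z$ solve $F_\rho X+XF_\rho^\top+W=0$, with $W=I$ and $W=-BEY-YE^\top B^\top$, respectively. Write $\hat X=V^{-1}XV^{-\top}$, and likewise for $Y$, $Z$, and $W$. With $\bar A=V^{-1}AV$, the equation becomes
$$\rho(\nu_i+\nu_j)\hat X_{ij}=\big(\bar A\hat X+\hat X\bar A^\top+\hat W\big)_{ij}. \tag{9}$$

If $W=O(1)$ as $\rho\to\infty$, then $X=O(1)$ by (3) and (7). Equation (9) then gives $\hat X_{ij}=O(\rho^{-1})$ whenever $i\in S$ or $j\in S$. This applies first to $Y$ and then to $Z$.

Now take $X=Z$ and $i,j\in S$. The right side of (9) is a fixed linear combination of entries from the $i$th rows and $j$th columns of $\hat Y$ and $\hat Z$. It is therefore $O(\rho^{-1})$, and so $\hat Z_{ij}=O(\rho^{-2})$. It follows that
$$K^*Y=(K^*V)\hat YV^\top=O(\rho^{-1}),\qquad K^*ZK^{*\top}=(K^*V)\hat Z(K^*V)^\top=O(\rho^{-2}).$$
Hence (8) stays bounded as $\rho\to\infty$. It is a rational function of $\rho$, so it converges. Since $E$ was arbitrary, $\nabla J(\rho K^*)$ converges. ∎
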